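# The variance price of parametric help in additive regression

Claude

*Autonomous unpublished manuscript*

Parametric help lowers the leading bias of local linear smooth backfitting and leaves its leading variance unchanged. This paper determines what the help does to the variance beyond the leading term. The setting has a fixed number $d$ of covariates with a regular design density, homoscedastic errors and a bandwidth $h\asymp n^{-1/5}$. Squared bias and variance are conditional on the design and averaged over the design points. A fixed, smooth and nondegenerate family of helpers is shown to change the variance by $O_p(h/n)$, with an explicit coefficient that is a sum over the faces of the covariate cube. For $d\ge2$ the coefficient is negative for helpers as simple as $\sin(\pi x_j)$. With probability tending to one, the helped estimator then has smaller variance and no larger bias than smooth backfitting, for all regression functions at once. It is also shown that, for $d\ge2$, the largest number of helpers that can be fitted without raising the variance has exact order $n^{2/15}$. An explicit family attains this order.

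*Keywords:* Additive model; boundary effect; parametric help; singular values; smooth backfitting; variance reduction

## 1. Introduction

In this paper we study the cost of parametric help in fitting the additive model

$$Y=m_1(X_1)+\cdots+m_d(X_d)+\varepsilon. \tag{1.1}$$

A standard estimator for (1.1) is local linear smooth backfitting (SBF), see Mammen, Linton and Nielsen (1999) and Jeon et al. (2022). Hong, Lee and Park (2023), extending the univariate method of Lee et al. (2020), modified it as follows. One subtracts from the response a member of a linear family of additive *helpers*, applies SBF, and adds the helper back. The member is selected by minimizing the residual sum of squares. They proved that a fixed smooth family never increases the leading integrated squared bias and does not change the leading variance.

This leaves open whether the help is really free. In least squares, each extra regressor raises the average variance of the fitted values by $\sigma^2/n$. A first-order analysis cannot detect such a cost. Any positive cost, however, makes the helped estimator worse than SBF whenever the helpers remove no bias. We therefore ask two questions. What is the exact cost of the help? How many helpers can be fitted before the variance goes up?

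We write the change in the average conditional variance at the design points as $\sigma^2\Delta/n$, and call $\Delta$ the *price* of the family. The help never increases the average squared bias, at any sample size. Hence a family is harmless for every regression function if and only if $\Delta\le0$ (Theorem 1).

Our main results assume homoscedastic errors, a design density bounded away from zero and infinity with Lipschitz one- and two-dimensional marginals, a symmetric Lipschitz kernel $K\geq 0$ of compact support, and $h\asymp n^{-1/5}$.

1. For a fixed $C^4$ family with nondegenerate curvature, $\Delta/h$ converges to an explicit constant (Theorem 2). If $d\ge2$, the helpers $\sin(\pi x_j)$ make it negative for every such design and kernel (Corollary 1).
2. If $d\ge2$, there are $d-1$ explicit helpers, depending on $h$, whose price converges to a negative constant that does not depend on the design. The saving pays for a further number of helpers of order $h^{-2/3}$ (Theorem 3).
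3. For $D$ of order at least $h^{-2/3}$ and $D=o(h^{-1})$, the lowest price of any family of $D$ helpers is
$$-\Gamma_n+\frac{\pi^2\mu_2}{3d^2}\,h^2D^3\,(1+o_p(1)),$$
where $\mu_2=\int t^2K(t)\,dt$ and $\Gamma_n$ is bounded in probability. For $d\ge2$, the largest harmless family thus has size of exact order $n^{2/15}$ (Theorem 4).

We remark on the closest earlier work. The helped fit has the algebraic form of the partial residual estimator of Speckman (1988), and Eubank and Speckman (1991) used parametric terms of this kind for bias reduction. Theorem 1 is an elementary consequence of that form. Mammen and Park (2006) observed that adding the mean residual to a local linear fit lowers its leading integrated squared bias. Other ways of reducing bias include parametric guides (Fan, Wu and Feng, 2009, Glad, 1998) and the additive estimators of Kim and Choi (2026). Cheng, Peng and Wu (2007) reduced the leading variance of a univariate smoother by a different device. We know of no earlier result on the sign or the exact size of $\Delta$ for SBF.

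We also remark that a negative price requires a smoother matrix with a singular value above one. Buja, Hastie and Tibshirani (1989) noted that running-line smoothers can have this property, and Ting and Jordan (2018) examined the local linear smoother and its adjoint at a boundary. Under Gaussian errors an asymmetric linear smoother is inadmissible (Cohen, 1966), so the existence of some better estimator is not new. The point here is that fitting additional parameters can lower bias and variance together, and that the number of such parameters obeys a sharp law.

Section 2 develops the required theory of the SBF matrix. Section 3 gives the price of a fixed family, and Section 4 treats families that change with $n$. Section 5 states the limits of the results. All proofs are in the Appendix.

## 2. The smooth backfitting matrix

Let $\mathbf X_i=(X_{i1},\dots,X_{id})$, $1\le i\le n$, be i.i.d. with density $p$ on $[0,1]^d$, where $d$ is fixed. We use the following assumptions.

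- (A1) The density $p$ is bounded away from zero and infinity. Its marginals $p_j$ and $p_{jk}$, $j\ne k$, are Lipschitz continuous.
- (A2) The kernel $K$ is a symmetric, Lipschitz continuous probability density on $\mathbb R$ that vanishes outside $[-1,1]$.
- (A3) The sequence $n^{1/5}h$ is bounded away from zero and infinity.

We equip $\mathbb R^n$ with $\langle a,b\rangle_n=n^{-1}\sum_ia_ib_i$, and identify a function on $[0,1]^d$ with the vector of its values at the design points. For a tuple $g=(g_1,\dots,g_d)$ of univariate functions we write $g_+(\mathbf x)=\sum_jg_j(x_j)$, and we differentiate tuples componentwise. In an identity between vectors or operators, $O_p(a_n)$ denotes a term whose norm is $O_p(a_n)$.

### 2.1. Local linear smooth backfitting

Put $\mathbf{vec}(t)=(1,t)^\top$, $\mathbf e=(1,0)^\top$, $K_h(t)=h^{-1}K(t/h)$ and, for $x,t\in[0,1]$,

$$K_h(x,t)=\frac{K_h(x-t)}{\int_0^1K_h(s-t)\,ds},\qquad \psi(x,t)=\mathbf{vec}\Big(\frac{t-x}h\Big)K_h(x,t).$$

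Define $L_j:L_2([0,1];\mathbb R^2)\to\mathbb R^n$ and its adjoint by

$$(L_jf)_i=\int_0^1f(x)^\top\psi(x,X_{ij})\,dx,\qquad L_j^*W(x)=\frac1n\sum_{i=1}^n\psi(x,X_{ij})W_i,$$

and let $\hat{\mathbf M}_j(x)=n^{-1}\sum_i\psi(x,X_{ij})\,\mathbf{vec}((X_{ij}-x)/h)^\top$. For a response vector $W$, the SBF equations are

$$\hat{\mathbf M}_jf_j+\sum_{k\ne j}L_j^*L_kf_k=L_j^*W,\qquad1\le j\le d. \tag{2.1}$$

This is the system (2.4) of Hong, Lee and Park (2023). The *SBF matrix* $S$ and the residual matrix $R$ are given by

$$(SW)_i=\sum_{j=1}^d\mathbf e^\top f_j(X_{ij}),\qquad R=I-S.$$

### 2.2. The smoother at an endpoint

Let $\mathbf N_h(x)=\int_0^1\psi(x,t)\,\mathbf{vec}((t-x)/h)^\top dt$ and $\kappa_h(x,t)=\mathbf e^\top\mathbf N_h(x)^{-1}\psi(x,t)$. Then

$$T_hf(x)=\int_0^1\kappa_h(x,t)f(t)\,dt$$

is the population local linear smoother for a uniform design. Let $\kappa$ and $T$ be the same objects with $h=1$ and with $[0,\infty)$ in place of $[0,1]$. Both smoothers reproduce linear functions, and $\kappa(x,t)=K(x-t)$ for $x\ge2$.

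We write $T_h^\top$ and $T^\top$ for the operators with transposed kernels, and $\|\cdot\|_+$ and $\langle\cdot,\cdot\rangle_+$ for the norm and inner product of $L_2[0,\infty)$. Define

$$w(x)=\frac1{\mu_2}\int_0^\infty(t-x)^2\kappa(x,t)\,dt-1,\qquad \rho(t)=\int_0^\infty\kappa(x,t)\,dx-1.$$

These functions are Lipschitz and vanish on $[3,\infty)$. The first describes the familiar boundary distortion of the bias. The second is the amount by which the total weight given to an observation at $t$ differs from one. No admissible kernel makes it vanish identically.

**Proposition 1.** *Assume (A2). Then $\int\rho(t)\,dt=0$ and $\int t\rho(t)\,dt=-\mu_2/2$. Consequently $\|\rho\|_+^2\ge\mu_2^2/9$.*

### 2.3. Main theory of the SBF matrix

Let $\mathcal H=L_2(p_1)\times\cdots\times L_2(p_d)$, with norm $\|\cdot\|$. Let $\mathbf T$ and $\mathbf T^\top$ apply $T_h$ and $T_h^\top$ to each component. Define the self-adjoint operators

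$$(\mathcal Eu)_j(x)=\sum_{k\ne j}\mathrm E\big(u_k(X_k)\mid X_j=x\big),\qquad G=I+\mathcal E.$$

Then $(Gu)_j=\mathrm E(u_+(\mathbf X)\mid X_j=\cdot)$ and $\langle u,Gu\rangle=\mathrm E\,u_+(\mathbf X)^2$.

To pass from $\mathcal H$ to $\mathbb R^n$, divide $[0,1]$ into $N=\lceil h^{-7/4}\rceil$ equal cells. Let $Q$ be the orthogonal projection of $\mathcal H$ onto the tuples that are constant on each cell, and put

$$(Ju)_i=(Qu)_+(\mathbf X_i).$$

A superscript $\dagger$ denotes the Moore–Penrose inverse.

**Proposition 2.** *Assume (A1)–(A3). Then $S$ is well defined with probability tending to one, and the following hold.*

*(i) $J^*J=Q+\mathcal E+O_p(h^{3/4})$, $\ \|J^\dagger\|=O_p(1)$ and $S=J\mathbf TJ^\dagger+O_p(h^{3/4})$. In particular, $\|J\|$ and $\|S\|$ are $O_p(1)$.*

*(ii) $RJ=J(I-\mathbf T)+O_p(h^{3/4})$ and $R^\top J=J(I-\mathbf T^\top)G+O_p(h^{3/4})$.*

*(iii) Let $\mathcal U_n\subset C^2[0,1]$ be nonrandom linear spaces of dimension $O(h^{-1})$. Then, uniformly for $g\in\mathcal U_n^d$,*

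$$Rg_+=J(I-\mathbf T)g+O_p(h^{11/4})\,\|g''\|.$$

The next proposition describes the eigenvalues $\nu_1\le\cdots\le\nu_n$ of $I-SS^\top$. Put $\lambda=\pi^2\mu_2/d^2$.

**Proposition 3.** *Assume (A1)–(A3). If $k=k_n$ satisfies $h^{-2/3}=O(k)$ and $kh\to0$, then*

$$\nu_k=\lambda h^2k^2(1+o_p(1)).$$

*Furthermore, $\sum_k\max(-\nu_k,0)\le dC_K+o_p(1)$ for a constant $C_K$ depending only on $K$.*

## 3. Price of parametric help

From now on the response vector is $Y=m+\varepsilon$. Given the design, $\varepsilon$ has mean zero and covariance matrix $\sigma^2I$ with $\sigma^2>0$. The function $m$ is arbitrary: it need not be smooth or additive.

### 3.1. An exact formula

Let $\mathcal G$ be a finite-dimensional linear space of additive functions. It may depend on $n$ and on the design, but not on $Y$. The helped estimator is

$$\hat m_{\mathcal G}=S(Y-\hat g)+\hat g,\qquad \hat g\in\operatorname*{argmin}_{g\in\mathcal G}\|R(Y-g)\|_n^2. \tag{3.1}$$

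For $\mathcal G=\{\sum_j\theta_jg_j(x_j):\boldsymbol\theta\in\mathbb R^d\}$, this is the estimator defined by (3.2) and (4.3) in Hong, Lee and Park (2023).

Let $P$ be the orthogonal projection of $\mathbb R^n$ onto $R\mathcal G$. Define the *size* and the *price* of the family by

$$D(\mathcal G)=\dim R\mathcal G,\qquad \Delta(\mathcal G)=\operatorname{tr}\{P(I-SS^\top)\}.$$

Both can be computed without the responses. The size does not count helpers that SBF already reproduces, such as linear functions. For an estimator $\hat m$, put $\mathrm{SB}(\hat m)=\|\mathrm E\hat m-m\|_n^2$ and $\mathrm V(\hat m)=\mathrm E\|\hat m-\mathrm E\hat m\|_n^2$, with expectations conditional on the design. The risk is $\mathrm{SB}+\mathrm V$.

**Theorem 1.** *For every design at which $S$ is well defined and for every $m$,*

$$\mathrm{SB}(\hat m_{\mathcal G})=\mathrm{SB}(SY)-\|PRm\|_n^2,\qquad \mathrm V(\hat m_{\mathcal G})=\mathrm V(SY)+\frac{\sigma^2}n\,\Delta(\mathcal G).$$

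*The risk of $\hat m_{\mathcal G}$ is at most that of $SY$ for all $m$ if and only if $\Delta(\mathcal G)\le0$.*

If $S$ were an orthogonal projection, the price would equal the size. If $S$ were symmetric with eigenvalues in $[0,1]$, as for smoothing splines, every family of positive size would have a positive price. SBF behaves differently.

### 3.2. Fixed families

Let $\mathcal G$ be spanned by $g^1_+,\dots,g^D_+$, which do not depend on $n$. Put $\mathbf g''_j=((g^1_j)'',\dots,(g^D_j)'')^\top$, $\mathbf g''_+(\mathbf x)=\sum_j\mathbf g_j''(x_j)$ and $\Sigma=\mathrm E\,\mathbf g''_+(\mathbf X)\mathbf g''_+(\mathbf X)^\top$. We assume

- (A4) All components $g_j^l$ belong to $C^4[0,1]$, and $\Sigma$ is invertible.

For the face $\{x_j=z\}$ of the cube, where $z\in\{0,1\}$, define

$$\mathbf a_{jz}=\mathbf g_j''(z),\qquad \mathbf b_{jz}=\mathrm E\big(\mathbf g''_+(\mathbf X)\mid X_j=z\big).$$

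Thus $\mathbf a_{jz}$ is the curvature normal to the face, and $\mathbf b_{jz}$ is the mean total curvature on it. Put $\alpha=\|w\|_+^2-\|T^\top w\|_+^2$ and $\beta=\langle T^\top w,\rho\rangle_+$. These constants depend only on $K$.

**Theorem 2.** *Assume (A1)–(A4). Then*

$$\Delta(\mathcal G)=h\sum_{j=1}^d\sum_{z=0}^1p_j(z)\Big\{\alpha\,\mathbf a_{jz}^\top\Sigma^{-1}\mathbf a_{jz}-2\beta\,\mathbf a_{jz}^\top\Sigma^{-1}\mathbf b_{jz}-\|\rho\|_+^2\,\mathbf b_{jz}^\top\Sigma^{-1}\mathbf b_{jz}\Big\}+O_p(h^{5/4}).$$

If all $\mathbf a_{jz}$ vanish, only the last term in braces remains, and it is nonpositive. For $d=1$ it vanishes too, because $\mathbf b_{1z}=\mathbf a_{1z}$. For $d\ge2$, the curvature in the other coordinates can keep $\mathbf b_{jz}$ away from zero.

**Corollary 1.** *Assume (A1)–(A3) and $d\ge2$. Let $\mathcal G=\{\sum_j\theta_jg_j(x_j)\}$, where each $g_j\in C^4[0,1]$ is nonlinear with $g_j''(0)=g_j''(1)=0$, and at least one $g_j$ is convex or concave. Then $\Delta(\mathcal G)/h$ converges in probability to a negative constant. On an event that depends only on the design and has probability tending to one,*

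$$\mathrm{SB}(\hat m_{\mathcal G})\le\mathrm{SB}(SY)\quad\text{and}\quad\mathrm V(\hat m_{\mathcal G})<\mathrm V(SY)\qquad\text{for all }m\text{ and all }\sigma^2>0.$$

The choice $g_j(x)=\sin(\pi x)$ qualifies. It is also a permitted choice in Hong, Lee and Park (2023), so their first-order bias reduction applies to it under their conditions.

**Remark 1.** The mechanism is as follows. For $v\in R\mathcal G$, the help replaces the coordinate $\langle v,SY\rangle_n$ of the fit by $\langle v,Y\rangle_n$. For a smooth $v$ the two use nearly the same weights in the interior. Near a face, the weights of the former are perturbed by a multiple of $\rho$. The perturbation has mean zero, so to leading order it only adds variance, and the help removes it.

## 4. Spending the saving

### 4.1. Helpers with a saving of order one

The saving in Corollary 1 is of order $h$ because only that fraction of $\|v\|_n^2$ lies near the faces. We now concentrate $v$ there.

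Fix $\ell>\mu_2/\|\rho\|_+^2$. By Proposition 1, $\ell=10/\mu_2$ will do. Let $\phi$ be the continuous function that equals one on $(-\infty,5]$, is linear on $[5,5+\ell]$ and vanishes afterwards. Choose $\chi$ with

$$\chi''(x)=1-\phi(x/h)-\phi((1-x)/h).$$

This is a parabola with straightened ends. Define

$$\mathcal G^\circ=\Big\{\sum_{j=1}^d\theta_j\chi(x_j):\ \sum_{j=1}^d\theta_j=0\Big\}.$$

The total curvature of each member vanishes away from the faces. To state the price, introduce the probability density

$$\Lambda(t)=\frac2{\mu_2}\int_{|t|}^\infty(s-|t|)K(s)\,ds,$$

and put $\varphi=\Lambda*\phi$ and $\gamma=\|T^\top\varphi\|_+^2/\|\varphi\|_+^2-1$. The constant $\gamma$ depends only on $K$ and $\ell$.

Finally, let $\mathcal S_M$ consist of the additive functions whose components are $C^4$ quintic splines with knots $l/M$ that vanish outside $[1/M,1-1/M]$. Its dimension is $d(M-7)$.

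**Theorem 3.** *Assume (A1)–(A3) and $d\ge2$. Then $\gamma>0$, and the following hold.*

*(i) $\Delta(\mathcal G^\circ)=-(d-1)\gamma+o_p(1)$.*

*(ii) $\Delta(\mathcal G^\circ+\mathcal G)=-(d-1)\gamma+o_p(1)$ for every fixed family $\mathcal G$ satisfying (A4).*

*(iii) Let $M\to\infty$ with $M=O(h^{-2/3})$. Then $\mathcal G^\circ+\mathcal S_M$ has size $d(M-6)-1$ with probability tending to one. For a constant $C$ depending only on $K$, $p$ and $d$,*

$$\Delta(\mathcal G^\circ+\mathcal S_M)\le-(d-1)\gamma+Ch^2M^3+o_p(1).$$

By (ii), any family satisfying (A4) becomes harmless, with probability tending to one, once $d-1$ more parameters are fitted. By (iii) with $M=\lfloor ch^{-2/3}\rfloor$ and small $c>0$, a nonrandom family of size of order $n^{2/15}$ has a negative price with probability tending to one.

### 4.2. The largest harmless family

We now optimize over all families, including those tailored to the design. For $0\le D\le\operatorname{rank}R$, define

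$$\Delta_n(D)=\min_{\mathcal G:\,D(\mathcal G)=D}\Delta(\mathcal G),\qquad \Gamma_n=-\min_D\Delta_n(D),\qquad D_n^*=\max\{D:\Delta_n(D)\le0\}.$$

Here $\Gamma_n$ is the largest saving that any family delivers. By Theorem 1, $D_n^*$ is the largest size of a family that raises the risk at no regression function.

**Theorem 4.** *Assume (A1)–(A3).*

*(i) $(d-1)\gamma-o_p(1)\le\Gamma_n\le dC_K+o_p(1)$.*

*(ii) If $D=D_n$ satisfies $h^{-2/3}=O(D)$ and $Dh\to0$, then*

$$\Delta_n(D)=-\Gamma_n+\frac{\pi^2\mu_2}{3d^2}\,h^2D^3\,(1+o_p(1)).$$

*(iii) It holds that*

$$h^{2/3}D_n^*=\Big(\frac{3d^2\,\Gamma_n}{\pi^2\mu_2}\Big)^{1/3}+o_p(1).$$

*In particular, there are positive constants $c_1,c_2$ depending only on $K$ such that, for each $d\ge2$,*

$$\mathrm P\big(c_1\,d\,h^{-2/3}\le D_n^*\le c_2\,d\,h^{-2/3}\big)\to1.$$

The design density appears neither in the cubic coefficient nor in the last two bounds. The family in Theorem 3(iii) therefore has the largest possible order of size.

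## 5. Concluding remarks

The variance savings are at most of order $1/n$, and so are small relative to the variance itself. What matters is their sign. It turns an asymptotic comparison at each smooth additive function into an exact comparison at all functions. For a given design, that comparison can be checked by computing one trace.

The results concern homoscedastic errors, loss at the design points, and a common bandwidth for the two estimators. We make no claim about pointwise or out-of-sample risk, or about the individual components. We have bounded $\Gamma_n$ but have not shown that it converges. For $d=1$, Theorem 4 gives the cubic law and $D_n^*=O_p(h^{-2/3})$, but no matching lower bound.

## Appendix A: Proofs of theorems in Section 3

For $v\in\mathbb R^n$ put

$$q(v)=\|v\|_n^2-\|S^\top v\|_n^2=2\langle v,Rv\rangle_n-\|R^\top v\|_n^2. \tag{A.1}$$

The price $\Delta(\mathcal G)$ is the sum of $q$ over an orthonormal basis of $R\mathcal G$. We write $c_h=-\mu_2h^2/2$, and $c,C$ denote generic positive constants.

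### A.1. Proof of Theorem 1

By (3.1), $R\hat g=PRY$. Hence $\hat m_{\mathcal G}=SY+PRY=\{P+(I-P)S\}Y$. Its bias vector is $-(I-P)Rm$, which gives the first identity.

The matrices $P$ and $(I-P)S$ have orthogonal column spaces. Thus

$$n\,\mathrm V(\hat m_{\mathcal G})/\sigma^2=\operatorname{tr}P+\operatorname{tr}\{(I-P)SS^\top\}=\operatorname{tr}(SS^\top)+\Delta(\mathcal G).$$

The last assertion follows, with $m=0$ showing necessity. ∎

### A.2. Boundary layers

For a compactly supported $f$ on $[0,\infty)$, put $f^{[0]}(x)=f(x/h)$ and $f^{[1]}(x)=f((1-x)/h)$. By scaling and the symmetry of $K$, for small $h$,

$$T_h^\top f^{[z]}=(T^\top f)^{[z]},\qquad T_h^\top1=1+\rho^{[0]}+\rho^{[1]}.$$

The kernel $\kappa_h$ is $O(h^{-1})$ and vanishes for $|x-t|>h$. So the second identity gives, for Lipschitz $\eta$ and in the supremum norm,

$$(I-T_h^\top)\eta=-\eta(0)\rho^{[0]}-\eta(1)\rho^{[1]}+O(h)\operatorname{Lip}(\eta). \tag{A.2}$$

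Call $y\in\mathcal H$ a *layer with profiles* $f_{jz}$ if $y_j=f_{j0}^{[0]}+f_{j1}^{[1]}$, where the $f_{jz}$ are fixed, Lipschitz and compactly supported. For a layer, $\|y\|=O(h^{1/2})$, $\|\mathcal Ey\|=O(h)$ and $\|y-Qy\|=O(h^{5/4})$. Proposition 2(i) then gives $J^*Jy=y+O_p(h)$. Hence, uniformly for $u\in\mathcal H$,

$$\langle Ju,Jy\rangle_n=\langle u,y\rangle+O_p(h)\|u\|, \tag{A.3}$$

and in particular

$$\|Jy\|_n^2=h\sum_{j,z}p_j(z)\|f_{jz}\|_+^2+O_p(h^{3/2}). \tag{A.4}$$

### A.3. Proof of Theorem 2

Fix $\boldsymbol\theta\in\mathbb R^D$. Put $g=\sum_l\theta_lg^l$, $a_{jz}=\boldsymbol\theta^\top\mathbf a_{jz}$, $b_{jz}=\boldsymbol\theta^\top\mathbf b_{jz}$ and $v=Rg_+/c_h$. A Taylor expansion gives, uniformly on $[0,1]$,

$$(I-T_h)g_j=c_h\,g_j''\,(1+w^{[0]}+w^{[1]})+O(h^3).$$

Let $y$ be the layer with profiles $a_{jz}w$. By Proposition 2(iii),

$$v=J(g''+y)+O_p(h^{3/4})=g''_++Jy+O_p(h^{3/4}). \tag{A.5}$$

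In particular, $\|v\|_n^2=\boldsymbol\theta^\top\Sigma\boldsymbol\theta+O_p(h^{1/2})$.

The function $(Gg'')_j$ is Lipschitz and takes the value $b_{jz}$ at $z$. Also, $Gy=y+O(h)$. Proposition 2(ii) and (A.2) therefore yield

$$R^\top v=J\zeta+O_p(h^{3/4}),$$

where $\zeta$ is the layer with profiles $a_{jz}(w-T^\top w)-b_{jz}\rho$.

Since $g_j''\in C^2$, Proposition 2(iii) applied to $g''$ gives $Rg''_+=O_p(h^2)$. Thus

$$\langle v,Rv\rangle_n=\langle v,Rg''_+\rangle_n+\langle R^\top v,v-g''_+\rangle_n=\langle J\zeta,Jy\rangle_n+O_p(h^{5/4}).$$

From (A.1) and (A.4) we obtain

$$\begin{aligned}q(v)&=\|Jy\|_n^2-\|J(y-\zeta)\|_n^2+O_p(h^{5/4})\\&=h\sum_{j,z}p_j(z)\big\{a_{jz}^2\|w\|_+^2-\|a_{jz}T^\top w+b_{jz}\rho\|_+^2\big\}+O_p(h^{5/4}).\end{aligned}$$

The expression in braces equals $\alpha a_{jz}^2-2\beta a_{jz}b_{jz}-\|\rho\|_+^2b_{jz}^2$.

Both $\|v\|_n^2$ and $q(v)$ are quadratic forms in $\boldsymbol\theta$, with matrices $\hat\Sigma$ and $\hat\Omega$, say. Polarization turns the two expansions into expansions of these matrices. With probability tending to one, $\hat\Sigma$ is invertible and $\Delta(\mathcal G)=\operatorname{tr}(\hat\Sigma^{-1}\hat\Omega)$. This gives the theorem. ∎

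### A.4. Proof of Corollary 1

If $\boldsymbol\theta^\top\Sigma\boldsymbol\theta=0$, then $\sum_j\theta_jg_j''(x_j)=0$ on the whole cube. Setting $x_k=0$ for all $k\ne j$ gives $\theta_j=0$. So (A4) holds.

All $\mathbf a_{jz}$ vanish. Let $g_k$ be convex or concave, and take $j\ne k$. The $k$th entry of $\mathbf b_{j0}$ is $\mathrm E(g_k''(X_k)\mid X_j=0)$, which is nonzero because $p_{jk}>0$. The corollary now follows from Theorem 2, Proposition 1 and Theorem 1. ∎

## Appendix B: Proofs of theorems in Section 4

Taylor's formula with integral remainder gives, for $f\in C^2(\mathbb R)$,

$$f-K_h*f=c_h\,\Lambda_h*f'',\qquad\Lambda_h=h^{-1}\Lambda(\cdot/h). \tag{B.1}$$

### B.1. Proof of Theorem 3

*Positivity of $\gamma$.* We have $\varphi=1$ on $(-\infty,4]$, so $K*\varphi=1$ on $[0,3]$. For $t\le3$ we have $T^\top\varphi(t)=1+\rho(t)$, and for $t\ge3$ we have $T^\top\varphi(t)=K*\varphi(t)$. Hence $T^\top\varphi=K*\varphi+\rho$ on $[0,\infty)$. Since $\int\rho=0$,

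$$\|T^\top\varphi\|_+^2=\|K*\varphi\|_+^2+\|\rho\|_+^2.$$

Let $\hat K(\omega)=\int\cos(\omega t)K(t)\,dt$. Then $1-\hat K(\omega)^2\le2(1-\hat K(\omega))\le\mu_2\omega^2$. Plancherel's identity, applied to the even extension of $\varphi|_{[0,\infty)}$, gives

$$\|\varphi\|_+^2-\|K*\varphi\|_+^2\le\mu_2\|\varphi'\|_+^2\le\mu_2\|\phi'\|_+^2=\mu_2/\ell.$$

Therefore $\gamma\|\varphi\|_+^2\ge\|\rho\|_+^2-\mu_2/\ell>0$.

*Part (i).* The function $\chi$ is linear within $5h$ of each endpoint. After extending it linearly to $\mathbb R$, we have $T_h\chi=K_h*\chi$ on $[0,1]$. By (B.1),

$$(I-T_h)\chi=c_h(1-\varphi^{[0]}-\varphi^{[1]}).$$

Let $g=(\theta_1\chi,\dots,\theta_d\chi)$ with $\sum_j\theta_j=0$ and $|\boldsymbol\theta|=1$. Put $v=-Rg_+/c_h$, and let $y$ be the layer with profiles $\theta_j\varphi$. The map $J$ annihilates the constant tuple $\boldsymbol\theta$. So Proposition 2(ii) and (iii) give

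$$v=Jy+O_p(h^{3/4}),\qquad S^\top v=J\mathbf T^\top y+O_p(h^{3/4}). \tag{B.2}$$

By linearity, these hold uniformly in $\boldsymbol\theta$. With $s=h\sum_j\theta_j^2(p_j(0)+p_j(1))$, (A.4) yields

$$\|v\|_n^2=s\|\varphi\|_+^2+O_p(h^{5/4}),\qquad\|S^\top v\|_n^2=s\|T^\top\varphi\|_+^2+O_p(h^{5/4}).$$

Thus $V_0=R\mathcal G^\circ$ has dimension $d-1$ with probability tending to one, and $q=-\gamma+o_p(1)$ uniformly on its unit sphere. This proves (i).

*Adding a second family.* Let $P_1$ be the projection onto $V_1=R\mathcal G_1$, and suppose that

$$\sup\{\|P_1v\|_n:v\in V_0,\ \|v\|_n=1\}=o_p(1). \tag{B.3}$$

Applying $I-P_1$ to an orthonormal basis of $V_0$ and orthonormalizing changes each of its $d-1$ vectors by $o_p(1)$. The result is an orthonormal basis of the orthogonal complement of $V_1$ in $V_0+V_1$. Hence the sizes add with probability tending to one. Since $\|S\|=O_p(1)$,

$$\Delta(\mathcal G^\circ+\mathcal G_1)=-(d-1)\gamma+\Delta(\mathcal G_1)+o_p(1). \tag{B.4}$$

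*Part (ii).* By (A.5), the unit vectors of $R\mathcal G$ have the form $Ju+o_p(1)$, with $u$ bounded in the supremum norm. For the layers $y$ in (B.2) we then have $\langle u,y\rangle=O_p(h)$, whereas $\|Jy\|_n$ has exact order $h^{1/2}$. So (A.3) gives (B.3). Now use (B.4) and Theorem 2.

*Part (iii).* All bounds below are uniform for $g_+\in\mathcal S_M$. Equivalence of norms for cubic polynomials, applied on each knot interval, gives

$$\|g'''\|\le CM\|g''\|,\qquad\|g''''\|\le CM^2\|g''\|.$$

Put $u=(I-\mathbf T)g$. Since $Mh\to0$, for large $n$ the operator $T_h$ acts on both $g_j$ and $u_j$ as convolution with $K_h$. By (B.1), $u_j=c_h\Lambda_h*g_j''$. It follows that

$$\|u-c_hg''\|\le ChM\|c_hg''\|,\qquad\|u'\|\le CM\|u\|,\qquad\|(I-\mathbf T)u\|\le Ch^2M^2\|u\|.$$

In particular, $\|u-Qu\|=o(\|u\|)$.

Each $u_j$ has Lebesgue integral zero. Hence

$$\langle u,Gu\rangle\ge c\int u_+^2=c\sum_j\int u_j^2.$$

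By Proposition 2(i), $\|Ju\|_n\ge c\|u\|$ with probability tending to one. By Proposition 2(iii), the vector $v=Rg_+$ satisfies $v=Ju+O_p(h^{3/4})\|u\|$. So $R$ is injective on $\mathcal S_M$ with probability tending to one. By (A.1) and Proposition 2(ii),

$$q(v)\le2\|v\|_n\|Rv\|_n\le\{Ch^2M^2+O_p(h^{3/4})\}\|v\|_n^2.$$

Summing over an orthonormal basis gives $\Delta(\mathcal S_M)\le Ch^2M^3+O_p(h^{1/12})$.

Finally, for the layers $y$ in (B.2), the functions $u_j$ and $y_j$ have disjoint supports for large $n$. So $\langle u,y\rangle=0$, and (A.3) gives (B.3). The claim follows from (B.4). ∎

### B.2. Proof of Theorem 4

The $X_{i1}$ are almost surely distinct. Every vector in $\mathbb R^n$ is then the vector of values of a polynomial in $x_1$. Thus every subspace of the range of $R$ has the form $R\mathcal G$.

Let $\nu_1^\circ\le\nu_2^\circ\le\cdots$ be the eigenvalues of the compression of $I-SS^\top$ to that range. Ky Fan's minimum principle gives

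$$\Delta_n(D)=\sum_{k\le D}\nu_k^\circ,\qquad\Gamma_n=\sum_k\max(-\nu_k^\circ,0).$$

With $r_n=\dim\ker R$, Cauchy's interlacing theorem gives

$$\nu_k\le\nu_k^\circ\le\nu_{k+r_n}. \tag{B.5}$$

See Bhatia (1997, Chapter III) for both facts. Part (i) follows from (B.5), Proposition 3 and Theorem 3(i), the lower bound being trivial for $d=1$.

The matrix $S$ is the identity on $\ker R$. It therefore has at least $r_n$ singular values not less than one, so $\nu_{r_n}\le0$. For each $\epsilon>0$, Proposition 3 shows that $\nu_k>0$ at $k=\lceil\epsilon h^{-2/3}\rceil$ with probability tending to one. Hence $r_n=o_p(h^{-2/3})$.

Let $D$ be as in (ii). For each fixed $t\in(0,1]$, (B.5) and Proposition 3 now give

$$\nu^\circ_{\lceil tD\rceil}\big/(\lambda h^2D^2)\to t^2\quad\text{in probability}.$$

Taking $t=1$ shows that, with probability tending to one, all negative $\nu_k^\circ$ are among the first $D$. They contribute $-\Gamma_n$ to $\Delta_n(D)$. The positive part of the displayed ratio is nonnegative and nondecreasing in $t$. Its integral over $(0,1]$ therefore converges in probability to $1/3$. This proves (ii).

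The function $\Delta_n$ is convex with $\Delta_n(0)=0$. So $\Delta_n(D)\le0$ if and only if $D\le D_n^*$. Put $t_n=(3\Gamma_n/\lambda)^{1/3}$. By (i), $t_n$ is below a fixed constant with probability tending to one. By (ii), for each fixed $t>0$,

$$\Delta_n(\lceil th^{-2/3}\rceil)=\lambda(t^3-t_n^3)/3+o_p(1).$$

Apply this simultaneously on a sufficiently long finite grid of mesh $\epsilon$. With probability tending to one, the left side is positive at the grid points $t\ge t_n+\epsilon$ and negative at the grid points $t\le t_n-\epsilon$. On that event, $|h^{2/3}D_n^*-t_n|\le3\epsilon$ for large $n$. This proves (iii). The last assertion follows from (i) with $\ell=10/\mu_2$, since $d-1\ge d/2$. ∎

## Appendix C: Further technical details

### C.1. Elementary bounds

Let $\delta=1/N$, so that $\delta/h\asymp h^{3/4}$. Let $F_j$ and $\hat F_j$ be the distribution function of $X_j$ and its empirical version. By (A3),

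$$\|\hat F_j-F_j\|_\infty=O_p(n^{-1/2})=O_p(h^{5/2}). \tag{C.1}$$

For small $h$, the denominator of $K_h(x,t)$ lies in $[1/2,1]$. The eigenvalues of $\mathbf N_h(x)$ are bounded below by the least eigenvalue of $\int_0^1\mathbf{vec}(t)\mathbf{vec}(t)^\top K(t)\,dt$, which is positive. Consequently $\psi$ and $\kappa_h$ are $O(h^{-1})$ and have Lipschitz constants $O(h^{-2})$ in each argument. They vanish for $|x-t|>h$.

We use Schur's test in the following form. Suppose that a kernel is bounded by $a/h$ and vanishes for $|x-t|>2h$. Then it defines an operator of norm $O(a)$ between the $L_2$ spaces of any two measures that give mass $O(h)$ to intervals of length $h$. This covers Lebesgue measure, $F_j$ and, with probability tending to one, $\hat F_j$.

For example, $\|L_j\|=O_p(1)$ and $\|\mathbf T\|=O(1)$. Also, the local average $\operatorname{av}f(x)=h^{-1}\int_{|t-x|\le2h}|f(t)|\,dt$ satisfies

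$$\|\operatorname{av}f(X_j)\|_n=O_p(1)\|f\|_{L_2}\quad\text{uniformly in }f. \tag{C.2}$$

By (A1), the components of $\mathcal Eu$ have supremum norms and Lipschitz constants at most $C\sum_j\int|u_j|$. Let $\mathbf T^*$ be the adjoint of $\mathbf T$ in $\mathcal H$. Its $j$th component is $p_j^{-1}T_h^\top p_j$. The Lipschitz bounds and Schur's test give

$$\begin{gathered}\|(I-Q)\mathbf T\|+\|\mathbf T(I-Q)\|+\|(I-Q)\mathcal E\|=O(h^{3/4}),\\ \|\mathbf T^*-\mathbf T^\top\|+\|(I-\mathbf T)\mathcal E\|=O(h).\end{gathered} \tag{C.3}$$

The integrand defining $\hat{\mathbf M}_j(x)$ has total variation $O(h^{-1})$. By (C.1), uniformly in $x$,

$$\hat{\mathbf M}_j(x)=\mathrm E\hat{\mathbf M}_j(x)+O_p(h^{3/2})=p_j(x)\mathbf N_h(x)+O_p(h). \tag{C.4}$$

Put $\hat\kappa_j(x,t)=\mathbf e^\top\hat{\mathbf M}_j(x)^{-1}\psi(x,t)$. Then, uniformly in $x$ and $t$,

$$|\hat\kappa_j(x,t)-\kappa_h(x,t)/p_j(t)|\le O_p(1)\,1\{|x-t|\le h\}. \tag{C.5}$$

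### C.2. Basic lemmas and their proofs

Write (2.1) as $\hat{\mathscr M}f=(L_j^*W)_j$, and let $\mathscr Z=\{(c_j\mathbf e)_j:\sum_jc_j=0\}$, where the $c_j$ are constants. The first lemma is a form of the usual stability property of SBF. Its proof uses the least squares interpretation of the method, for which see Mammen, Linton and Nielsen (1999) and Hiabu, Mammen and Meyer (2022).

**Lemma 1.** *Assume (A1)–(A3). With probability tending to one, the self-adjoint operator $\hat{\mathscr M}$ has null space $\mathscr Z$ and satisfies $\hat{\mathscr M}\ge c$ on $\mathscr Z^\perp$, and $S$ is well defined.*

**Proof.** We have $L_k\mathbf e=1$ and $\hat{\mathbf M}_j\mathbf e=L_j^*1$. So $\hat{\mathscr M}$ vanishes on $\mathscr Z$, and $(L_j^*W)_j$ is orthogonal to $\mathscr Z$.

Let $(x_j,t_j)$, $1\le j\le d$, be independent pairs with density $K_h(x,t)$ on $[0,1]^2$. Put $\xi_j=f_j(x_j)^\top\mathbf{vec}((t_j-x_j)/h)$ and $c_j=\mathrm E\xi_j$. Since $\int K_h(x,t)\,dx=1$,

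$$\begin{aligned}\langle f,(\mathrm E\hat{\mathscr M})f\rangle&=\mathrm E\Big\{p(t_1,\dots,t_d)\Big(\sum_j\xi_j\Big)^2\Big\}\\&\ge c\Big\{\sum_j\int(f_j-c_j\mathbf e)^\top\mathbf N_h(f_j-c_j\mathbf e)+\Big(\sum_jc_j\Big)^2\Big\}.\end{aligned}$$

The right side is at least $c\operatorname{dist}(f,\mathscr Z)^2$.

The diagonal blocks of $\hat{\mathscr M}-\mathrm E\hat{\mathscr M}$ are $O_p(h^{3/2})$ by (C.4). Each off-diagonal block has expected squared Hilbert–Schmidt norm $O(n^{-1}h^{-2})=O(h^3)$. This gives the lower bound for $\hat{\mathscr M}$.

Thus (2.1) has a solution, unique modulo $\mathscr Z$. By (2.1) and (C.4) the solution is continuous. Elements of $\mathscr Z$ do not affect the fitted values. ∎

Let $S_j=(n^{-1}\hat\kappa_j(X_{ij},X_{lj}))_{i,l}$ be the marginal local linear smoother matrix. Let $H_j=L_j\hat{\mathbf M}_j^{-1}L_j^*$. Symmetric matrices of this kind were introduced by Huang and Chen (2008) and linked to SBF by Huang and Yu (2019). Completing the square gives

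$$\omega_j(W)^2:=\langle W,(I-H_j)W\rangle_n=\min_f\frac1n\sum_i\int\Big\{W_i-f(x)^\top\mathbf{vec}\Big(\frac{X_{ij}-x}h\Big)\Big\}^2K_h(x,X_{ij})\,dx.$$

Hence $0\le H_j\le I$ and $\|(I-H_j)W\|_n\le\omega_j(W)\le\|W\|_n$. For a univariate function $\eta$, take $f=(\eta,0)^\top$ and $f=(\eta,h\eta')^\top$, respectively. With (C.2) this gives, uniformly in $\eta$,

$$\omega_j(\eta(X_j))\le h\operatorname{Lip}(\eta),\qquad\omega_j(\eta(X_j))\le O_p(h^2)\|\eta''\|_{L_2}. \tag{C.6}$$

**Lemma 2.** *Assume (A1)–(A3), and let $\mathcal U$ be a nonrandom linear space of functions on $[0,1]$ of dimension $O(N)$. Uniformly for $W_j=u_j(X_j)$ with $u_j\in\mathcal U$, and for $W_0$ orthogonal to the range of $J$,*

$$\Big\|S\sum_{j=0}^dW_j-\sum_{j=1}^dS_jW_j\Big\|_n\le O_p(h^{3/4})\|W_0\|_n+O_p(h)\sum_{j=1}^d\omega_j(W_j).$$

**Proof.** For $y\in\mathbb R^n$ put $b=L_j^*y$. Schur's test gives $\|b'\|_{L_2}=O_p(h^{-1})\|y\|_n$. Integration by parts and (C.1) give

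$$\int|b|^2\,d\hat F_j\le C\|b\|_{L_2}^2+O_p(h^{5/2})\|b\|_{L_2}\|b'\|_{L_2}.$$

Therefore, uniformly in $y$,

$$\|S_jy\|_n\le O_p(1)\|L_j^*y\|_{L_2}+O_p(h^{3/2})\|y\|_n. \tag{C.7}$$

Let $f$ solve (2.1) for $W=\sum_{j=0}^dW_j$. Put

$$f_j^1=f_j-\hat{\mathbf M}_j^{-1}L_j^*W_j,\qquad y_j=W_0+\sum_{k\ne0,j}(I-H_k)W_k.$$

Then $\hat{\mathscr M}f^1=(L_j^*y_j)_j$. By Lemma 1 we may choose $f$ so that $\|f^1\|\le C\sum_j\|L_j^*y_j\|_{L_2}$. Equation (2.1) also gives

$$SW-\sum_{j=1}^dS_jW_j=\sum_{j=1}^dS_j\Big(y_j-\sum_{k\ne j}L_kf_k^1\Big).$$

By (C.7), the norm of this vector is at most $O_p(1)\sum_j(\|L_j^*y_j\|_{L_2}+h^{3/2}\|y_j\|_n)$. It remains to bound $L_j^*y_j$.

The vector $W_0$ is orthogonal to all step functions of $X_j$. In $L_j^*W_0$ we may thus subtract from $\psi(x,t)$ its value at the midpoint of the cell containing $t$. Schur's test then gives $\|L_j^*W_0\|_{L_2}=O_p(\delta/h)\|W_0\|_n$.

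Now let $k\ne j$ and $\zeta=(I-H_k)W_k$. By (A1), $\bar\psi_x(t)=\mathrm E(\psi(x,X_j)\mid X_k=t)$ is Lipschitz in $t$, uniformly in $x$ and $h$. The Cauchy–Schwarz inequality for the form $I-H_k$ and (C.6) give

$$\Big|\frac1n\sum_i\bar\psi_x(X_{ik})\zeta_i\Big|\le Ch\,\omega_k(W_k).$$

For the remainder, condition on $(X_{ik})_{i\le n}$. Then $\zeta$ ranges over a fixed subspace of dimension $O(N)$. For each unit vector $\zeta^0$ in that subspace, conditional independence gives

$$\mathrm E\int\Big|\frac1n\sum_i\{\psi(x,X_{ij})-\bar\psi_x(X_{ik})\}\zeta_i^0\Big|^2dx\le\frac C{nh}.$$

Summing over an orthonormal basis shows that the remainder has operator norm $O_p((N/(nh))^{1/2})=O_p(h^{9/8})$ on the subspace. Hence $\|L_j^*\zeta\|_{L_2}=O_p(h)\,\omega_k(W_k)$, which completes the proof. ∎

### C.3. Proof of Proposition 1

Let $f\in C^2(\mathbb R)$ be linear on $(-\infty,3]$ and vanish for large arguments. Both $Tf-f$ and $K*f-f$ vanish on $[0,2]$, and they agree on $[2,\infty)$. The latter also vanishes on $(-\infty,0]$. By Fubini's theorem and (B.1) with $h=1$,

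$$\int_0^3f\rho=\int_0^\infty(Tf-f)=\frac{\mu_2}2\int_{\mathbb R}f''=-\frac{\mu_2}2f'(0).$$

This gives the two moments. The Cauchy–Schwarz inequality then gives

$$\frac{\mu_2^2}4=\Big(\int_0^3\big(t-\tfrac32\big)\rho(t)\,dt\Big)^2\le\frac94\|\rho\|_+^2.\qquad∎$$

### C.4. Proof of Proposition 2

*Part (i).* Let $\mathcal B$ be the range of $Q$, and let $\mathcal Z\subset\mathcal B$ consist of the constant tuples with sum zero. In the orthonormal basis of normalized cell indicators, $\hat G=J^*J$ is an average of $n$ independent rank-one matrices of norm $O(N)$, with mean $QGQ$. Hence

$$\mathrm E\|\hat G-QGQ\|_{\rm HS}^2=O(N^2/n)=O(h^{3/2}).$$

With (C.3), this gives the first assertion.

Comparison of $p$ with the uniform density gives $\langle u,Gu\rangle\ge c\operatorname{dist}(u,\mathcal Z)^2$. Both $J$ and $G$ vanish on $\mathcal Z$. With probability tending to one, $\hat G$ and $QGQ$ thus have the same null space $\mathcal Z$ in $\mathcal B$, and both are at least $c$ on $\mathcal B\ominus\mathcal Z$. So $\|J^\dagger\|=O_p(1)$.

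Write any $W\in\mathbb R^n$ as $W_0+Ju$ with $u=J^\dagger W\in\mathcal B$. Lemma 2, with $\mathcal U$ the step functions, gives

$$SW=\sum_jS_ju_j(X_j)+O_p(h^{3/4})\|W\|_n.$$

By (C.1), the $\hat F_j$-mass of each cell is $1+O_p(h^{3/4})$ times its $F_j$-mass, uniformly over the cells. On each cell, $\kappa_h(x,\cdot)/p_j$ oscillates by $O(\delta/h^2)$. Together with (C.5), these facts yield

$$\int\hat\kappa_j(x,t)u_j(t)\,d\hat F_j(t)=T_hu_j(x)+O_p(h^{3/4})\operatorname{av}u_j(x).$$

On the cell containing $x$, the function $T_hu_j$ oscillates by $O(\delta/h)\operatorname{av}u_j(x)$. By (C.2), we get $SW=J\mathbf Tu+O_p(h^{3/4})\|W\|_n$ uniformly in $W$.

*Part (ii).* We have $Qu-J^\dagger Ju\in\mathcal Z$, and $\mathbf T$ is the identity on $\mathcal Z$. So $J\mathbf TJ^\dagger J=J\mathbf TQ$, and the first formula follows from (i) and (C.3).

For the second, write $\simeq$ for equality up to $O_p(h^{3/4})$. We have $(J^\dagger)^*=J\hat G^\dagger$, $J=J\hat G^\dagger\hat G$ and $\hat G^\dagger=\hat G^\dagger Q$. Also $\hat G\simeq QG$. By (i) and (C.3),

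$$R^\top J\simeq J\hat G^\dagger Q(I-\mathbf T^*)\hat G\simeq J\hat G^\dagger Q(I-\mathbf T^*)G.$$

Since $\mathcal E(I-\mathbf T^*)=O(h)$ by (C.3), we have $Q(I-\mathbf T^*)\simeq\hat G(I-\mathbf T^*)$. Thus $R^\top J\simeq J(I-\mathbf T^*)G\simeq J(I-\mathbf T^\top)G$.

*Part (iii).* By Lemma 2 and (C.6),

$$Rg_+=\sum_j(I-S_j)g_j(X_j)+O_p(h^3)\|g''\|.$$

Fix $x=X_{ij}$, and put $r(t)=g_j(t)-g_j(x)-g_j'(x)(t-x)$ and $a=\operatorname{av}g_j''(x)$. For $|t-x|\le2h$ we have $|r'(t)|\le ha$ and $|r(t)|\le2h^2a$. Since $S_j$ reproduces linear functions, the $i$th entry of $(I-S_j)g_j(X_j)$ is

$$-\int\hat\kappa_j(x,t)r(t)\,d\hat F_j(t).$$

By (C.5), replacing $\hat\kappa_j$ by $\kappa_h/p_j$ causes an error $O_p(h^3)a$. The new integrand has total variation $O(h)a$. By (C.1), replacing $\hat F_j$ by $F_j$ causes an error $O_p(h^{7/2})a$. The result is $(I-T_h)g_j(x)$.

On the cell containing $x$, the function $(I-T_h)g_j=(I-T_h)r$ oscillates by $O(\delta h)a=O(h^{11/4})a$. All these bounds are uniform in $i$ and $g$, so (C.2) completes the proof. ∎

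### C.5. Proof of Proposition 3

Let $s_1(A)\ge s_2(A)\ge\cdots$ be the singular values of a compact operator $A$. We use the inequality

$$s_{k+r}(A+B)\le s_k(A)+s_{r+1}(B),\qquad k\ge1,\ r\ge0, \tag{C.8}$$

see Gohberg and Krein (1969, Chapter II).

*Step 1: removal of the design.* On $\mathcal B$, put $\mathbf T_Q=Q\mathbf TQ$, $\mathcal E_Q=Q\mathcal EQ$ and $G_Q=I+\mathcal E_Q$. By the polar decomposition of $J$, the nonzero singular values of $J\mathbf TJ^\dagger$ are those of $\hat G^{1/2}\mathbf T_Q(\hat G^\dagger)^{1/2}$.

On operators bounded below by $c$, the square root and its inverse are Lipschitz in operator norm. Applying this on $\mathcal B\ominus\mathcal Z$, we may replace $\hat G$ by $G_Q$ with an error $O_p(h^{3/4})$.

The spectrum of $G_Q$ lies in $\{0\}\cup[c,C]$. Functional calculus therefore gives

$$G_Q^{1/2}=I+\Phi_1\mathcal E_Q,\qquad(G_Q^\dagger)^{1/2}=I+\mathcal E_Q\Phi_2,$$

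with $\|\Phi_1\|+\|\Phi_2\|=O(1)$. By (C.3), $(I-\mathbf T_Q)\mathcal E_Q=O(h^{3/4})$. By (A.2) and (C.3), $(I-\mathbf T^*)\mathcal E$ is within $O(h)$ of an operator of rank at most $2d$ and norm $O(h^{1/2})$. The same then holds for $\mathcal E_Q(I-\mathbf T_Q)$, with an error $O(h^{3/4})$.

Let $\Pi$ be the projection onto $\mathcal Z$. We conclude that

$$G_Q^{1/2}\mathbf T_Q(G_Q^\dagger)^{1/2}=I-\Pi-G_Q^{1/2}(I-\mathbf T_Q)(G_Q^\dagger)^{1/2}=\mathbf T_Q+A+O(h^{3/4}),$$

where $A$ has rank at most $3d$ and norm at most $1+o(1)$.

By (C.3), $\mathbf T_Q=\mathbf T+O(h^{3/4})$ on $\mathcal H$. Componentwise multiplication by $\sqrt{p_j}$ is an isometry from $\mathcal H$ onto $(L_2[0,1])^d$. It carries $\mathbf T$ to $\mathbf T_0+O(h)$, where $\mathbf T_0$ is the direct sum of $d$ copies of $T_h$ under Lebesgue measure. By (C.8) and Proposition 2(i), uniformly for $k>3d$,

$$s_{k+3d}(\mathbf T_0)-O_p(h^{3/4})\le s_k(S)\le s_{k-3d}(\mathbf T_0)+O_p(h^{3/4}). \tag{C.9}$$

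Also, $s_1(S)\le\|\mathbf T_0\|+1+o_p(1)$.

*Step 2: removal of the boundary.* Let $U_h$ be the operator on $L_2[0,1]$ with kernel $K_h(x-t)-K_h(x+t)-K_h(2-x-t)$. It has the complete system of eigenfunctions $\sin(\pi lx)$, $l\ge1$, with eigenvalues $\hat K(\pi lh)$. Let $U$ be its half-line analogue, with kernel $K(x-t)-K(x+t)$.

The kernel of $B_0=T-U$ is bounded and vanishes outside $[0,2]\times[0,3]$. Hence

$$B=TT^\top-U^2=UB_0^\top+B_0U+B_0B_0^\top$$

is a sum of products of Hilbert–Schmidt operators on $L_2[0,4]$. So $B$ has a finite trace norm $\|B\|_1$.

For small $h$, scaling shows that $T_hT_h^\top-U_h^2$ is unitarily equivalent to $B\oplus B\oplus0$. Thus

$$\mathbf T_0\mathbf T_0^\top=\mathbf U^2+\mathbf B,$$

where $\mathbf U$ is the direct sum of $d$ copies of $U_h$. The singular values of $\mathbf B$ do not depend on $h$ and sum to $2d\|B\|_1$. In particular, $s_r(\mathbf B)=o(1/r)$.

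*Step 3: counting.* We have $1-\hat K(\omega)^2\sim\mu_2\omega^2$ as $\omega\to0$. Since $K$ is a density, $\sup_{|\omega|\ge\epsilon}|\hat K(\omega)|<1$ for each $\epsilon>0$. Each eigenvalue of $U_h$ is repeated $d$ times in $\mathbf U$. Hence

$$1-s_k(\mathbf U^2)\sim\lambda h^2k^2\qquad\text{when }k\to\infty\text{ and }kh\to0.$$

For $k$ as in the proposition, $1/k=O(h^2k^2)$ and $h^{3/4}=o(h^2k^2)$. Apply (C.8) in both directions with $r=\lfloor\epsilon k\rfloor$, and then let $\epsilon\downarrow0$. This gives $1-s_k(\mathbf T_0)^2\sim\lambda h^2k^2$. Since $\nu_k=1-s_k(S)^2$, (C.9) proves the first assertion.

For the second, $\mathbf T_0\mathbf T_0^\top-I\le\mathbf B$ implies

$$\sum_k\max\{s_k(\mathbf T_0)^2-1,0\}\le2d\|B\|_1.$$

By the first assertion, with probability tending to one at most $\lceil h^{-2/3}\rceil$ of the $\nu_k$ are negative. Bound the first $3d$ terms through $s_1(S)$ and the others through (C.9). This gives

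$$\sum_k\max(-\nu_k,0)\le3d(\|\mathbf T_0\|+1)^2+2d\|B\|_1+O_p(h^{3/4-2/3})+o_p(1).$$

By Schur's test, $\|\mathbf T_0\|$ is bounded by a constant depending only on $K$. ∎
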